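# The price of a long horizon in real-time gradient methods for linear MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper quantifies the performance lost when linear model predictive control (MPC) with horizon $N$ performs only a few first-order iterations per sample. The setting is the real-time proximal gradient method of Van Parys et al., with its terminal constraint and shifted warm start, started from the zero plan. The plant has spectral radius one, and its largest Jordan block on the unit circle has size $\nu$. For a generic initial state and one iteration per sample, the closed-loop cost under the best step size in $(0,2/L)$ has exact order $N^{2\nu(2\nu-1)/(2\nu+1)}$, whereas the cost of optimal MPC stays bounded. Nesterov's momentum lowers the order to $N^{\nu(2\nu-1)/(\nu+1)}$. For a set-point step on a chain of $\nu$ integrators, every linear-span scheme with one gradient per sample costs at least of order $N^{\nu/(3\nu+1)}$, provided its predicted costs stay within a constant factor of the cost of the zero plan. This exponent is attained. Finally, step sizes that decay along the horizon, combined with a projection that restores feasibility, bound the cost uniformly in $N$.

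*Keywords:* linear model predictive control, proximal gradient method, closed-loop performance, lower bounds.

## 1. Introduction

Model predictive control (MPC) on embedded hardware often has to stop its optimizer long before convergence. Stability can survive this, because a shifted feasible plan already decreases the objective [2]. Van Parys, Verbandt, Swevers and Pipeleers [1] prove stability with a single step of the proximal gradient method (PGM) per sample, for every horizon $N$ and every step size in $(0,2/L)$, with $L$ the largest eigenvalue of the Hessian. Their simulations show a small performance loss that grows with $N$. For marginally stable plants a long horizon is hard to avoid, since the terminal constraint ties the region of attraction to $N$.

Related analyses give sufficient conditions. Richter et al. [3] bound the iterations needed for a given accuracy, and Liao-McPherson et al. [4] bound those needed for stability without a shift. The closest work is that of Karapetyan et al. [5], who bound the additional closed-loop cost from above once the iteration count exceeds a horizon-dependent threshold. McInerney et al. [6] obtain horizon-independent conditioning for stable or prestabilized plants. The classical lower bounds for first-order methods [7, 8] concern a static problem chosen adversarially. To our knowledge, no lower bound on the closed-loop cost in terms of the horizon is available for a fixed plant.

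This paper provides such bounds, with matching upper bounds, for plants of spectral radius one. The table lists the order of the cost of a set-point step on a chain of $\nu$ integrators, with one gradient per sample and zero initial plan. Up to scaling and a one-sample shift of the output, $\nu=2$ is the tilting table of [1].

| Scheme | General $\nu$ | $\nu=1$ | $\nu=2$ |
|---|---|---|---|
| Real-time PGM, best step in $(0,2/L)$ | $N^{2\nu/(2\nu+1)}$ | $N^{2/3}$ | $N^{4/5}$ |
| Real-time fast gradient method, best step in $(0,1/L]$ | $N^{\nu/(\nu+1)}$ | $N^{1/2}$ | $N^{2/3}$ |
| Best linear-span scheme with predicted costs $O(N)$, small steps in set-point | $N^{\nu/(3\nu+1)}$ | $N^{1/4}$ | $N^{2/7}$ |
| Stage-dependent steps of Section 6, or optimal MPC | $1$ | $1$ | $1$ |

The results are asymptotic in $N$ at a fixed sampling period, and projections are assumed exact.

Section 2 fixes the setting and Section 3 collects estimates on the optimal control problem. Section 4 finds the cost of the PGM and of its accelerated version. Section 5 treats general first-order schemes, Section 6 removes the growth in $N$, and Section 7 concludes.

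## 2. Problem description

Consider the system and stage cost
$$x_{k+1}=Ax_k+Bu_k,\qquad u_k\in\mathbb U\subset\mathbb R^m,\qquad l(x,u)=\tfrac12x^TQx+\tfrac12u^TRu,$$
with $x_k\in\mathbb R^n$.

**Assumption 1.** *$(A,B)$ is stabilizable, $Q\succeq0$, $R\succ0$ and $(A,Q)$ is detectable. The set $\mathbb U$ is compact and convex, with $0$ in its interior. The spectral radius of $A$ is one, and $\nu$ is the size of its largest Jordan block on the unit circle.*

The terminal ingredients are those of [1, Section 4.2.2]. The set $\mathbb X_f$ is the stable invariant subspace of $A$. The terminal cost $V_f(x)=\frac12x^TPx$, with $P\succeq 0$, equals $\sum_{k\ge0}l(A^kx,0)$ on $\mathbb X_f$. A plan $q=(q(0),\dots,q(N-1))$ with predicted states $s(t)$, $s(0)=x$, has cost
$$V_N(x,q)=\sum_{t<N}l(s(t),q(t))+V_f(s(N))=\tfrac12\|\rho(x,q)\|^2,$$
where $\rho$ is linear. Let $F$ be the Hessian in $q$ and $L$ its largest eigenvalue. The feasible set is
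$$\mathcal Q(x)=\{q\in\mathbb U^N\mid s(N)\in\mathbb X_f\}=\{q\in\mathbb U^N\mid Jq+Kx=0\}.$$
Let $S$ drop the first sample of a plan and append a zero. If $q\in\mathcal Q(x)$ and $x^+=Ax+Bq(0)$, then
$$Sq\in\mathcal Q(x^+),\qquad V_N(x^+,Sq)=V_N(x,q)-l(x,q(0)).\tag{1}$$

The controller starts from $q=d=0$, which is the optimal plan for a plant that was at rest. At sample $k$ it performs $b\ge1$ iterations
$$y=q+\beta_jd,\qquad q^+=\operatorname{proj}_{\mathcal Q(x_k)}\big(y-\gamma\nabla_qV_N(x_k,y)\big),\qquad d^+=q^+-q,\tag{2}$$
where $j=1,2,\dots$ counts iterations from time $0$. It then applies $u_k=q(0)$ and replaces $(q,d)$ by $(Sq,Sd)$. Two choices are studied.

* The **real-time PGM** has $\beta_j=0$ and $\gamma\in(0,2/L)$. For $b=1$ this is the algorithm of [1].
* The **real-time fast gradient method** (FGM) has $\beta_1=0$, $\beta_j=(j-2)/(j+1)$ for $j\ge2$, and $\gamma\in(0,1/L]$.

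Performance is measured by $V_{\rm cl}=\sum_{k\ge0}l(x_k,u_k)$. By (1), optimal MPC satisfies $V_{\rm cl}\le\min_{\mathcal Q(x_0)}V_N(x_0,\cdot)$, and this bound does not increase with $N$.

The *chain of $\nu$ integrators* is the plant $\Delta^\nu z_k=u_k$, with $\Delta$ the forward difference. Its state is $x=(z,\Delta z,\dots,\Delta^{\nu-1}z)$ and its stage cost is $\frac12(z^2+Ru^2)$. A *set-point step* is an initial state $x_0=re_1$ with $r\neq0$.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the plant, the weights, $\mathbb U$ and $x_0$, but not on $N$, $b$, $\gamma$ or the time scale $\tau$. The notation $\asymp$ means equality up to such constants.

## 3. Proximal gradient method on long horizons

### 3.1. Steering the marginal modes

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues on the unit circle, and $A_c$ the restriction of $A$ to its range. Then $\|A^k\|\le C(1+k)^{\nu-1}$ for $k\ge0$, and $\|A_c^k\|\le C(1+|k|)^{\nu-1}$ for all integers $k$.

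**Lemma 1.** *Let $\tau$ be large enough, $0\le i\le\tau$ and $\xi\in\mathbb R^n$. There is an input $w$ supported on $\{\tau,\dots,2\tau-1\}$ that takes the state $\xi$ at time $i$ into $\mathbb X_f$ at time $2\tau$. It satisfies $\|w\|\le C|\xi|/\sqrt\tau$, and the infinite-horizon cost of this trajectory is at most $C\tau^{2\nu-1}|\xi|^2$.*

*Proof.* The equation to solve is $\sum_tA_c^{-t-1}\Pi Bw(t)=-A_c^{-i}\Pi\xi$. For a vector $\zeta$, put $\varphi(t)=(A_c^{-t-1}\Pi B)^T\zeta$. Its entries are combinations of finitely many functions $\lambda^t(t/\tau)^a$ with $|\lambda|=1$ and $0\le a<\nu$.

Consider the Gram matrix of these functions for the average over $\tau\le t<2\tau$. As $\tau\to\infty$ it tends to a block diagonal matrix with positive definite blocks $[\int_1^2s^{a+a'}ds]$. Hence
$$|(A_c^{-i})^T\zeta|^2\le C\max_{i\le t<i+n}|\varphi(t)|^2\le\frac C\tau\sum_{t=\tau}^{2\tau-1}|\varphi(t)|^2 .$$
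The first inequality uses controllability of $(A_c,\Pi B)$, and the second uses the Gram matrix. As this holds for all $\zeta$, duality yields a solution with $\|w\|\le C|\xi|/\sqrt\tau$.

It follows that $\sum_t|w(t)|\le C|\xi|$. The states are therefore $O(\tau^{\nu-1}|\xi|)$ up to time $2\tau$, and they decay exponentially afterwards. $\square$

The Jordan form gives $A^kx=k^{\nu-1}\sum_{|\lambda|=1}\lambda^kv_\lambda(x)+o(k^{\nu-1})$. Here $v_\lambda(x)$ is linear in $x$ and is either zero or an eigenvector. Call $x$ *generic* if some $v_\lambda(x)\ne0$. This excludes only a proper subspace. Detectability gives $Qv_\lambda\neq0$ whenever $v_\lambda\ne0$, and the cross terms between distinct $\lambda$ average out. So for generic $x$ there is an $a(x)>0$ with
$$\sum_{k<t}l(A^kx,0)=(a(x)+o(1))\,t^{2\nu-1}.\tag{3}$$

### 3.2. Curvature

**Lemma 2.** *There are constants $\eta>0$ and $\bar w$ such that:*

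1. *$L\asymp N^{2\nu}$ for large $N$;*
2. *$d^TFd\le(1-\eta)L\|d\|^2$ for large $N$ and $d\in\ker J$;*
3. *$d^TFd\le\bar w\sum_i(i+1)^{2\nu}|d(i)|^2$ for all $N$ and $d\in\ker J$.*

*Proof.* The bound on $\|A^k\|$ gives $L\le CN^{2\nu}$. For the converse, take a generic $x$, $\tau=\lfloor N/4\rfloor$, and the input $w$ of Lemma 1 for $\xi=x$ and $i=0$. The response to $w$ from the zero state equals $-A^tx$ on $3\tau\le t<4\tau$, up to an exponentially small error. By (3), $w^TFw\ge c\tau^{2\nu-1}$. Since $\|w\|^2\le C/\tau$, the first claim follows.

Now let $s$ be the response to $d\in\ker J$ from the zero state. The sequence $(I-\Pi)s$ has Euclidean norm at most $C\|d\|$. Since $\Pi s(N)=0$,
$$\Pi s(t)=-\sum_{i\ge t}A_c^{t-1-i}\Pi Bd(i).\tag{4}$$
Thus $|\Pi s(t)|\le C\sum_{i\ge t}(i+1)^{\nu-1}|d(i)|$. The third claim follows from the dual Hardy inequality [9, Theorem 331],
$$\sum_{t\ge0}\Big(\sum_{i\ge t}a_i\Big)^2\le4\sum_{i\ge0}(i+1)^2a_i^2 .$$

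For the second claim, write $(Fd)(i)=Rd(i)+\sum_{t=i+1}^N(A^{t-1-i}B)^TQ_ts(t)$, with $Q_t=Q$ for $t<N$ and $Q_N=P$. Substituting (4) gives
$$\|Fd-Gd\|\le CN^\nu\|d\|,$$
where $G$ is strictly block upper triangular with blocks of norm at most $CN^{2\nu-1}$.

The blocks of $(G/L)^k$ have norm at most $(C/N)^k\binom N{k-1}$, so $\|(G/L)^k\|\le C^k/(k-1)!$. Summing the Neumann series shows that $(I-G/L)^{-1}$ is bounded uniformly in $N$. Hence $\|(I-F/L)d\|\ge c\|d\|$ for large $N$. Finally, $d^T(I-F/L)d\ge\|(I-F/L)d\|^2$ because $0\preceq F\preceq LI$. $\square$

### 3.3. Effect of one step

**Lemma 3.** *Let $f=V_N(x,\cdot)$, $p\in\mathcal Q(x)$ and $q^+=\operatorname{proj}_{\mathcal Q(x)}(y-\gamma\nabla f(y))$, with $N$ large. Then*
$$2\gamma f(q^+)+\|q^+-p\|^2\le2\gamma f(p)+\|y-p\|^2\qquad\text{if }\gamma\le1/L,\tag{5}$$
$$\|q^+-p\|\le\|y-p\|+2\sqrt{\gamma f(p)}\qquad\text{if }\gamma<2/L,\tag{6}$$
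$$2\eta\gamma f(y)+\|q^+-p\|^2\le\tfrac{2\gamma}\eta f(p)+\|y-p\|^2\qquad\text{if }\gamma<2/L,\ y\in\mathcal Q(x).\tag{7}$$

*Proof.* Inequality (5) is [10, Lemma 2.3]. Inequality (6) follows from nonexpansiveness of the projection, $\|I-\gamma F\|\le1$ and $\|\nabla f(p)\|^2\le2Lf(p)$.

For (7), let $g$ be the component of $\nabla f(y)$ in $\ker J$, so that $q^+=\operatorname{proj}_{\mathcal Q(x)}(y-\gamma g)$. Write $\rho_y=\rho(x,y)$ and $\rho_p=\rho(x,p)$. Since $\|g\|^2=\rho(0,g)^T\rho_y$, Lemma 2 gives $\|g\|^2\le(1-\eta)L\|\rho_y\|^2$. Therefore
$$\begin{aligned}\|q^+-p\|^2-\|y-p\|^2&\le-2\gamma\rho_y^T(\rho_y-\rho_p)+2\gamma(1-\eta)\|\rho_y\|^2\\&\le-\eta\gamma\|\rho_y\|^2+\tfrac\gamma\eta\|\rho_p\|^2 .\end{aligned}$$
The first inequality uses nonexpansiveness and $\gamma L<2$. The second is Young's inequality. $\square$

## 4. Closed-loop cost of the real-time PGM and FGM

Define the time scales
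$$T_{\rm PGM}=\Big(\frac{N^{2\nu}}b\Big)^{\frac1{2\nu+1}},\qquad T_{\rm FGM}=\Big(\frac{N^\nu}b\Big)^{\frac1{\nu+1}}.$$
The next theorem shows that each method costs as much as leaving the plant uncontrolled for that many samples.

**Theorem 1.** *Let Assumption 1 hold. Either let $x_0$ be generic and $\mu=\nu$, or let $x_0$ be a set-point step on the chain of integrators and $\mu=1$. Let $T$ be the time scale of the method used. There is a constant $T_0$ such that, whenever $T\ge T_0$, the set $\mathcal Q(x_0)$ is nonempty and*

1. *$V_{\rm cl}\ge cT^{2\mu-1}$ for every admissible step size;*
2. *$V_{\rm cl}\le CT^{2\mu-1}$ for every admissible step size $\gamma\ge1/L$.*

The proof compares the iterates with a plan that waits for $T$ samples and only then steers. This plan has to be updated whenever an input is applied, as with the moving comparators of online learning [11]. A bootstrap argument keeps these updates small.

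*Proof.* Put $\tau=\lfloor T\rfloor$ and $\omega=\tau^{\mu-\nu-1/2}$. For large $T_0$, $N$ is large and $2\tau\le N$. Let $\theta_j=1$ for the PGM and $\theta_j=(j+1)/2$ for the FGM. By Lemma 2 and the definition of $T$,
$$\gamma\,\tau^{2\nu}\sum_{j\le\tau b}\theta_j\le C.\tag{8}$$

*Step 1: reference plans.* There is an input $w$ supported on $\{\tau,\dots,2\tau-1\}$ that takes $x_0$ into $\mathbb X_f$, with $\|w\|\le C\omega$ and cost at most $C\tau^{2\nu}\omega^2$. For generic $x_0$ this is Lemma 1. For the set-point step, fix a smooth $\chi$ that equals $1$ on $(-\infty,\frac43]$ and $0$ on $[\frac53,\infty)$, and take
$$\bar z_k=r\chi(k/\tau),\qquad w(k)=\Delta^\nu\bar z_k.\tag{9}$$

Let $w_i$ be the input of Lemma 1 for the state $Bu_i$ at time $i+1$. For $k<\tau$, linearity shows that
$$(u_0,\dots,u_{k-1},0,0,\dots)+w+\sum_{i<k}w_i$$
takes $x_0$ into $\mathbb X_f$ at time $2\tau$. Let $p_k$ consist of the samples $k,\dots,k+N-1$ of this sequence. Note that $p_k(0)=0$.

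Write $U_k=\sum_{i<k}|u_i|$ and suppose that
$$U_k\le\sqrt\tau\,\omega.\tag{H$_k$}$$
The square root of the cost is a seminorm. Lemma 1 and the triangle inequality thus give, for all $i\le k$,
$$\|p_i\|\le C\omega,\qquad\sum_{t<i}l(x_t,u_t)+V_N(x_i,p_i)\le C\tau^{2\nu}\omega^2,\qquad\sum_{t<i}\|p_{t+1}-Sp_t\|\le C\omega.\tag{10}$$
Since $\omega\le\tau^{-1/2}$, we have $p_i\in\mathcal Q(x_i)$ for large $T_0$.

*Step 2: the applied inputs are small.* We show that, for $k<\tau$,
$$(\mathrm H_k)\ \Longrightarrow\ U_{k+1}\le C_1\sqrt{k+1}\,\omega,\tag{11}$$
with a constant $C_1\ge2$. The following fact, immediate by induction, is used twice. Suppose each update of a quantity $\Psi\ge0$ either increases $\Psi$ by at most some $a\ge 0$, or increases $\sqrt\Psi$ by at most some $\delta\ge 0$. Then $\sqrt\Psi\le(\Psi_{\rm initial}+\sum a)^{1/2}+\sum\delta$.

For the PGM, define during sample $i\le k$
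$$\Psi=\|q-p_i\|^2+\sum_{t<i}|u_t|^2+2\eta\gamma\sum f(y).$$
The last sum runs over the iterations $j\ge2$ done so far, each with its own $f$ and $y$. After the first iteration, $\Psi\le C\omega^2$ by (6), (8) and (10). Each later iteration starts from a feasible plan, so by (7) it adds at most $C\gamma\tau^{2\nu}\omega^2$.

At a shift, $\|Sq-Sp_i\|^2+|u_i|^2=\|q-p_i\|^2$ because $p_i(0)=0$. So $\sqrt\Psi$ grows by at most $\|p_{i+1}-Sp_i\|$. By (8) and (10), $\Psi\le C\omega^2$ until the end of sample $k$. As $|u_k|\le\|q-p_k\|$, we get $\sum_{i\le k}|u_i|^2\le C\omega^2$, which implies (11).

For the FGM, set $v=q+(\theta_j-1)d$ after iteration $j$, start from $v=0$, and shift $v$ along with $q$ and $d$. Iteration $j$ then satisfies
$$y=(1-\theta_j^{-1})q+\theta_j^{-1}v,\qquad q^+=(1-\theta_j^{-1})q+\theta_j^{-1}v^+ .$$
As in [10], apply (5) to the feasible point $(1-\theta_j^{-1})q+\theta_j^{-1}p_i$ and use convexity:
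$$2\gamma\theta_j^2f(q^+)+\|v^+-p_i\|^2\le2\gamma\theta_j(\theta_j-1)f(q)+\|v-p_i\|^2+2\gamma\theta_jf(p_i).$$
Put $\Psi=2\gamma\theta_j^2V_N(x_i,q)+\|v-p_i\|^2$ after iteration $j$. Since $\theta_1=1$, $\Psi\le C\omega^2$ after the first iteration. Since $\theta_j(\theta_j-1)\le\theta_{j-1}^2$, each later iteration adds at most $C\gamma\theta_j\tau^{2\nu}\omega^2$. By (1), a shift increases $\sqrt\Psi$ by at most $\|p_{i+1}-Sp_i\|$. Again $\Psi\le C\omega^2$ until the end of sample $k$.

Consequently $\|v\|\le C\omega$, and by convexity $\|q\|\le C\omega$. Convexity and $\sqrt{\theta_j}(1-\theta_j^{-1})\le\sqrt{\theta_{j-1}}$, with $\theta_0=\frac12$, also give
$$\sqrt{\theta_j}\,\|q^+\|^2\le\sqrt{\theta_{j-1}}\,\|q\|^2+C\omega^2/\sqrt{\theta_j}.$$
The shift after sample $i$ lowers $\|q\|^2$ by $|u_i|^2$. Telescoping and dividing by $\sqrt b$ yields
$$\sum_{i\le k}\sqrt{i+1}\,|u_i|^2\le C\omega^2\sqrt{k+1}.$$
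The Cauchy–Schwarz inequality now gives (11).

Set $k^*=\lfloor\tau/C_1^2\rfloor$. By induction, $(\mathrm H_k)$ holds and $U_k\le C_1\sqrt k\,\omega$ for all $k\le k^*$.

*Step 3: lower bound.* Let $t=\lfloor\varepsilon k^*\rfloor$ with $0<\varepsilon<1$. Then
$$\Big(\sum_{k<t}|x_k-A^kx_0|^2\Big)^{1/2}\le Ct^{\nu-1/2}U_t\le Ct^{\mu-1/2}\Big(\frac t\tau\Big)^{\nu-\mu+1/2}\le C\sqrt\varepsilon\;t^{\mu-1/2}.$$
The free response satisfies $\sum_{k<t}l(A^kx_0,0)\ge ct^{2\mu-1}$ for large $t$. This is (3) for generic $x_0$, and it is immediate for the set-point step. Choose $\varepsilon$ small and then $T_0$ large. The triangle inequality gives $V_{\rm cl}\ge c\tau^{2\mu-1}$.

*Step 4: upper bound.* If $\gamma\ge1/L$, then $\gamma\tau^{2\nu}\sum_{j\le k^*b}\theta_j\ge c$. By (10), the cost incurred before any sample $k<k^*$ is at most $C\tau^{2\nu}\omega^2=C\tau^{2\mu-1}$. It remains to bound the cost from one such sample onward.

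For the PGM, $\Psi\le C\omega^2$ shows that one of the $k^*b-1$ values $f(y)$ is at most $C\omega^2/(\gamma k^*b)\le C\tau^{2\nu}\omega^2$. A PGM step from a feasible plan does not increase $f$ [1, Theorem 1]. By (1), this value therefore bounds the remaining cost.

For the FGM, use the energy $E=V_N(x_k,q)+\|d\|^2/(2\gamma)$, as in [12]. By (5) with $p=q$, the iterations $j\ge2$ do not increase $E$. By (1), each shift lowers it by at least $l(x_k,u_k)$. So $E$ bounds the remaining cost. After iteration $j=k^*b$,
$$V_N\le\frac{C\omega^2}{\gamma\theta_j^2},\qquad\|d\|=\frac{\|v-q\|}{\theta_j-1}\le\frac{C\omega}{\theta_j}.$$
Hence $E\le C\omega^2/(\gamma\theta_j^2)\le C\tau^{2\nu}\omega^2$. $\square$

**Remark 1.** The cart with hanging pendulum of [1] satisfies Assumption 1 with $\nu=1$. For a step in its reference, the real-time PGM costs $\Theta(N^{2/3})$ under the best step size. In general, a cost bounded in $N$ requires of order $N^{2\nu}$ PGM iterations or $N^\nu$ FGM iterations per sample, and these orders suffice.

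**Remark 2.** Other momentum rules cannot remove the growth. Let $\gamma\le1/L$, let $\beta_j\in[0,1]$ be arbitrary (possibly adaptive), and let $x_0$ be generic. Take $p$ from Lemma 1 with $\tau=\lfloor N/2\rfloor$. Then (5) gives $2\gamma E\le C/N$ after the first iteration, and $E$ does not increase. Each iteration thus moves the plan by at most $C/\sqrt N$, so $U_t\le Ct^{3/2}b/\sqrt N$. The argument of Step 3 gives $V_{\rm cl}\ge c\,(N/b^2)^{(2\nu-1)/3}$ once $N/b^2$ is large.

## 5. Closed-loop cost of general first-order schemes

This section considers a set-point step on the chain of integrators and adapts the linear-span model of [7, 8] to a receding horizon.

A *linear-span scheme* maintains a subspace $\mathcal S\subset\mathbb R^N$, initially the range of $J^T$. At sample $k$ it proceeds as follows.

1. Up to $b$ times, it picks any $\hat x$ and any $p\in\mathcal S$, and adds $\nabla_qV_N(\hat x,p)$ to $\mathcal S$.
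2. It picks a plan $q_k\in\mathcal S$ and applies $u_k=q_k(0)$.
3. It replaces $\mathcal S$ by $\mathcal S+S\mathcal S$.

All choices may use full knowledge of the plant. While the input bounds are inactive, the model covers (2), heavy-ball and conjugate gradient methods, line searches, and multiplier updates for the terminal constraint. It does not cover preconditioning.

Some link between the plan and the objective is needed, because multiples of a single vector can reproduce any input sequence. A run is called *$\Lambda$-safe* if
$$V_N(x_k,q_k)\le\Lambda V_N(x_0,0)=\tfrac12\Lambda Nr^2\qquad\text{for all }k.$$
This is much weaker than a Lyapunov decrease from a first plan of cost $O(Nr^2)$. For large $N$ and small $|r|$, the PGM and FGM are safe with $\Lambda$ independent of $N$ and $b$. Indeed, (6) with the plan (9) for $\tau=\lfloor N/2\rfloor$ bounds the cost of their first iterate by $CNr^2$, and later iterates cost no more.

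**Theorem 2.** *Let $T_*=(N^\nu/b^{2\nu+1})^{1/(3\nu+1)}$.*

1. *Every $\Lambda$-safe run of a linear-span scheme has $V_{\rm cl}\ge c\,r^2T_*$, where $c$ depends only on $\nu$, $R$ and $\Lambda$.*
2. *There are $\Lambda$, $C$ and $T_0$, depending only on $\nu$ and $R$, such that for $T_*\ge T_0$ some $\Lambda$-safe run has $V_{\rm cl}\le Cr^2T_*$. Its plans satisfy the terminal constraint, and for small $|r|$ also the input bounds.*

The obstruction is that every available plan is a polynomial in the stage index, and a polynomial of low degree cannot concentrate at the start of the horizon. The tool is Markov's inequality [13]: a polynomial $Z$ of degree at most $D$ satisfies $\max|Z'|\le2D^2\max|Z|/M$ on an interval of length $M$.

*Proof. Lower bound.* As $V_{\rm cl}\ge r^2/2$, we may assume that $T_*$, and hence $N$, is large. With $h(s)=\binom s{\nu-1}$, the predicted output and the gradient at $(\hat x,p)$ are
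$$z(t)=e_1^TA^t\hat x+\sum_{i<t}h(t-1-i)p(i),\qquad g(i)=Rp(i)+\sum_{t=i+1}^{N-1}h(t-1-i)z(t).\tag{12}$$
Suppose that $p$ agrees on $\{0,\dots,M-1\}$ with a polynomial of degree at most $D$. On the same set, $z$ and $g$ then agree with polynomials of degree at most $D+\nu$ and $D+2\nu$. For $g$, note that the terms with $t\ge M$ form a polynomial in $i$ of degree less than $\nu$.

The range of $J^T$ consists of the polynomials of degree less than $\nu$, and a shift shortens the set of agreement by one. Hence the predicted output of $q_k$ agrees on $\{0,\dots,N-k-1\}$ with a polynomial $Z$ of degree at most $4\nu(k+1)b$. Moreover $u_k=\Delta^\nu Z(0)$.

Every polynomial $Z$ of degree at most $D$, with $D\ge1$, satisfies for $M>\nu$
$$|\Delta^\nu Z(0)|\le C\,\frac{D^{2\nu+1}}{M^{\nu+1/2}}\Big(\sum_{t<M}Z(t)^2\Big)^{1/2}.\tag{13}$$
If $4D^2>M-1$, this follows by expanding the difference. Otherwise let $\bar Z=\max_{[0,M-1]}|Z|$. By Markov's inequality, $|Z|\ge\bar Z/2$ on a subinterval of length $(M-1)/(4D^2)\ge1$, so $\sum_{t<M}Z(t)^2\ge cM\bar Z^2/D^2$. Applying Markov's inequality $\nu$ times gives $|\Delta^\nu Z(0)|\le(2D^2/(M-1))^\nu\bar Z$. This proves (13).

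For $k\le N/2$, safety and (13) give $|u_k|\le C|r|\,((k+1)b)^{2\nu+1}N^{-\nu}$. Therefore
$$|z_k-r|\le k^\nu\max_{i<k}|u_i|\le C|r|\,(k/T_*)^{3\nu+1}.$$
So $|z_k|\ge|r|/2$ for $k\le cT_*$, which proves the first claim.

*Upper bound.* After $j$ gradient evaluations, $\mathcal S$ can be made to contain all polynomials of degree at most $\nu-1+j$. For $j\le\nu$, query $(\hat x,p)=(e_j,0)$. For $j>\nu$, query $(0,p)$ with $p$ of degree exactly $j-\nu-1$. Each sum in (12) raises the degree by exactly $\nu$, so the gradient has degree exactly $\nu-1+j$.

Let $\tau=\lceil T_*\rceil$. We make the output follow $\bar z$ from (9), which costs at most $Cr^2\tau$. It remains to find safe polynomial plans whose first sample is $\Delta^\nu\bar z_k$.

For an integer $\alpha\ge1$, let $\Phi$ be the Fejér polynomial of degree $\alpha-1$, defined by $\Phi(\sin^2\vartheta)=\sin^2(\alpha\vartheta)/(\alpha^2\sin^2\vartheta)$. Put
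$$\sigma=\frac N{\alpha^2},\qquad\psi(t)=\Phi\Big(\frac t{2N}\Big)^{\nu+1}\prod_{i=0}^{\nu-1}\Big(1-\frac t{N+i}\Big).$$
Then $\psi(0)=1$ and $|\psi(t)|\le\min\{1,2\sigma/t\}^{\nu+1}$ on $[0,2N]$. Markov's inequality gives $|\psi^{(a)}|\le C\sigma^{-a}$ there for $a\le\nu$. For large $\sigma$ it follows that $\psi\ge\frac12$ on $[0,\nu]$.

Choose a polynomial $Y$ of degree at most $\nu$ such that $Z=\psi Y$ satisfies $\Delta^aZ(0)=\Delta^a\bar z_k$ for $0\le a\le\nu$. By the discrete Leibniz rule, this is a triangular system for the numbers $\sigma^a\Delta^aY(0)$. Its entries are bounded and its diagonal is at least $\frac12$. With $H=\max_{a\le\nu}\sigma^a|\Delta^a\bar z_k|$, Newton's interpolation formula gives $|Y(t)|\le CH(1+t/\sigma)^\nu$ for integers $t\ge0$. Hence
$$\sum_{t=0}^{2N}Z(t)^2\le CH^2\sigma .$$

The plan $q_k=\Delta^\nu Z$ has degree at most $(\nu+1)(\alpha-1)+\nu$ and the required first sample. Its predicted output is $Z$, so it costs at most $CH^2\sigma$. It meets the terminal constraint because $Z$ vanishes at $N,\dots,N+\nu-1$. There are three ranges of $k$.

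* For $k<\tau$, take $\alpha=1$. One gradient evaluation suffices, $H=|r|$ and $\sigma=N$.
* For $\tau\le k<2\tau$, take $\alpha=\lceil\tau b/(\nu+1)\rceil$. The degree is at most $\nu-1+\tau b$, so the plan is available. The definition of $T_*$ gives $\sigma^{2\nu+1}\asymp N\tau^{2\nu}$, so $\sigma$ is large. Since $|\Delta^a\bar z_k|\le C|r|\tau^{-a}$, we get $H^2\sigma\le Cr^2(\sigma+\sigma^{2\nu+1}\tau^{-2\nu})\le CNr^2$.
* For $k\ge2\tau$, take $q_k=0$.

The run is therefore safe. Safety gives $R\|q_k\|^2\le\Lambda Nr^2$, so the input bounds hold for small $|r|$. $\square$

**Remark 3.** Within this model, of order $N^{\nu/(2\nu+1)}$ gradients per sample are necessary and sufficient for a step response whose cost is bounded in $N$. The run in the second part certifies sharpness for the given step and is not proposed as a controller.

## 6. Real-time PGM with stage-dependent step sizes

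Theorem 2 shows that the span model has to be left. A fixed diagonal scaling is enough. With $\bar w$ from Lemma 2, let
$$W=\operatorname{diag}\big(\bar w\,(i+1)^{2\nu}I_m\big)_{i=0}^{N-1},$$
and let $\operatorname{proj}^W$ denote projection in the norm $\|\cdot\|_W$. At each sample, first replace the warm start by its $W$-projection onto $\mathcal Q(x_k)$. This has no effect on a feasible warm start. Then perform $b$ steps
$$q^+=\operatorname{proj}^W_{\mathcal Q(x_k)}\big(q-W^{-1}\nabla_qV_N(x_k,q)\big),$$
apply $q(0)$ and shift. The weight is a scalar on each stage. For box constraints, the projection is therefore still a saturation combined with a search for the terminal multiplier, as in [1].

**Theorem 3.** *Let Assumption 1 hold and start from the zero plan. For all $N$ and $b$, and every $x_0$ with $\mathcal Q(x_0)\ne\emptyset$, the scheme is recursively feasible, $x_k\to0$, and*
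$$V_{\rm cl}\le\min_{p\in\mathcal Q(x_0)}\Big\{V_N(x_0,p)+\frac1{2b}\|p\|_W^2\Big\}.$$
*The right-hand side does not increase with $N$.*

*Proof.* All iterates are feasible, so $q^+-q\in\ker J$. The third claim of Lemma 2 gives
$$f(q^+)\le f(q)+\nabla f(q)^T(q^+-q)+\tfrac12\|q^+-q\|_W^2 .$$
Together with convexity and the optimality condition of the projection, this yields for every feasible $p$
$$2f(q^+)+\|q^+-p\|_W^2\le2f(p)+\|q-p\|_W^2 .$$
Taking $p=q$ shows that $f$ does not increase. By (1), the scheme is recursively feasible and $V_{\rm cl}$ is at most the cost of the plan at the end of sample $0$.

Sum the last inequality over the $b$ steps of that sample and use $\|\operatorname{proj}^W_{\mathcal Q(x_0)}(0)-p\|_W\le\|p\|_W$. This gives the bound. A finite cost and detectability imply $x_k\to0$. Finally, appending a zero to a feasible $p$ preserves feasibility and both terms of the bound. $\square$

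**Remark 4.** Diagonal scalings are usually chosen to reduce the condition number [3, 6]. This one leaves it large. A nonzero $d\in\ker J$ supported on $n+1$ consecutive stages satisfies $d^TFd\asymp\|d\|^2$. The quotient $d^TFd/\|d\|_W^2$ is thus of order $1$ at the start of the horizon and of order $N^{-2\nu}$ at its end. The condition number alone therefore does not determine real-time performance.

## 7. Conclusion

This paper shows that, for plants of spectral radius one, the horizon-independent stability of the real-time PGM comes with a closed-loop cost that grows as an exact power of the horizon. No step size in the range of [1] avoids this growth, and Nesterov's momentum only lowers the exponent. On a chain of integrators, the best exponent over all safe linear-span schemes is $\nu/(3\nu+1)$. A stage-dependent scaling derived from Hardy's inequality removes the growth and keeps the set of feasible initial states. Plants with eigenvalues outside the unit circle are not covered.
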